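# Global convergence and sharp worst-case complexity of the multidimensional filter algorithm for nonlinear equations and nonlinear least-squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the convergence theorem of Gould, Leyffer, and Toint for their multidimensional filter algorithm. Suppose that the least-squares gradient is uniformly Lipschitz near the iterates and that the models have bounded curvature. We show that the residuals are bounded, by $\Theta\ge1$ say, and that the gradients converge to zero, with no bound on the iterates or on the unrestricted steps. A gradient of norm at most $\epsilon$ is found in $O(N\Theta^2\epsilon^{-2})$ iterations, where $N$ is a capacity of the filter. We determine $N$ within a factor $18p^2$ and find that it grows at least exponentially with the filter dimension $p$. If the radius is enlarged after very successful steps, a residual below $\epsilon_P$ or a scaled gradient below $\epsilon_D\le1/\Theta$ is found in $O(N\epsilon_D^{-2}\log^2(2\Theta/\epsilon_P))$ iterations. For $\Theta=1$, exact Gauss–Newton steps attain both bounds up to constants on overdetermined systems, the second when the margin parameter is at most $1/(2\sqrt p)$. One additional acceptance test removes the factor $N$ and one logarithm.

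**Key words.** nonlinear equations, nonlinear least-squares, filter methods, trust-region algorithms, worst-case complexity

**AMS subject classifications.** 65K05, 90C30, 90C60

## 1. Introduction.

We study the algorithm proposed by Gould, Leyffer, and Toint [10] for the system
$$c(x)=0, \tag{1.1}$$
where $c:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. Given index sets $\mathcal I_1,\dots,\mathcal I_p$ covering $\{1,\dots,m\}$, put
$$\theta(x)=\big(\|c_{\mathcal I_1}(x)\|,\dots,\|c_{\mathcal I_p}(x)\|\big)^T,\qquad f(x)=\tfrac12\|\theta(x)\|^2, \tag{1.2}$$
where $\|\cdot\|$ is the Euclidean norm. At an iterate $x_k$ we write $\theta_k=\theta(x_k)$, $f_k=f(x_k)$, and $g_k=\nabla f(x_k)$.

The algorithm is a trust-region method for $f$ that also accepts trial points approved by a $p$-dimensional version of the filter of Fletcher and Leyffer [8]. Such points may increase $f$ and may lie far outside the trust region. Theorem 3.4 of [10] assumes that $c$ is twice continuously differentiable and that the iterates are bounded. It concludes that $\liminf_k\|g_k\|=0$, and that $c(x_k)\to0$ if infinitely many entries are added to the filter. Theorem 3.5 there obtains $g_k\to0$ when, in addition, the steps are eventually bounded by a multiple of the radius.

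Multidimensional filters were carried over to unconstrained optimization by Gould, Sainvitu, and Toint [11] and by Fatemi and Mahdavi-Amiri [6], again with asymptotic guarantees. We know of no iteration bound for any of these methods. Bounds are available for monotone methods. Trust-region methods need $O(\epsilon^{-2})$ iterations to achieve
$$\|g_k\|\le\epsilon \tag{1.3}$$
(Gratton, Sartenaer, and Toint [14]). For least-squares problems, Cartis, Gould, and Toint [2] introduced the test
$$\|\theta_k\|\le\epsilon_P\quad\text{or}\quad\|g_k\|\le\epsilon_D\|\theta_k\|, \tag{1.4}$$
which quadratic regularization meets in $O(\epsilon_D^{-2}\log(1/\epsilon_P))$ iterations (Onwunta and Royer [15]). Yudin and Gasnikov [16] give lower bounds for a class of Gauss–Newton-type methods, attained by regularized ones. Nonmonotone linesearches are analyzed in [3, 13], but there the permitted increase of $f$ is prescribed by an explicit rule, whereas a filter limits it only indirectly. Dimou [5] bounds the iterations of a filter method for mixed-integer linear programming by counting admissible iterates in strips.

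We analyze the algorithm of [10] without changing it. Assuming a uniformly Lipschitz gradient near the iterates and bounded model curvature, Theorem 3.6 recovers all the conclusions above with no bound on the iterates or the steps. It also bounds the number of iterations needed for (1.3) and, if the radius grows after very successful steps, for (1.4). Compared with the monotone bounds, the filter costs a factor $N$ in the first case and a factor $N$ times a logarithm in the second. Here $N$ is at least exponential in $p$. Theorem 4.2 shows that these factors are really incurred by exact Gauss–Newton steps on overdetermined systems, for (1.4) under a restriction on the margin that the implementation in [10] satisfies. Theorem 3.7 gives a safeguard that removes them.

Section 2 estimates $N$ and recalls the algorithm. Section 3 treats convergence and upper bounds, section 4 constructs the worst-case examples, and section 5 contains further comments.

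## 2. Filters, their capacity, and trust regions.

### 2.1. The multidimensional filter.

Fix $\gamma\in(0,1/\sqrt p)$, called $\gamma_\theta$ in [10], and one of the three margins
$$\delta(v,w)=\|v\|,\qquad\delta(v,w)=\|w\|,\qquad\delta(v,w)=\min(\|v\|,\|w\|).$$
For $v,w\in\mathbb R^p_+$, the vector $w$ is *acceptable to* $v$ if
$$[w]_j<[v]_j-\gamma\,\delta(v,w)\quad\text{for some }j\in\{1,\dots,p\}. \tag{2.1}$$
A *filter sequence* is a finite or infinite sequence of nonzero vectors in $\mathbb R^p_+$, each acceptable to all its predecessors. Subsequences and positive multiples of filter sequences are filter sequences.

#### 2.1.1. The capacity of a filter.

The *capacity* $N$ is the largest length of a filter sequence whose terms have norms in $[\frac12,1]$. It depends only on $p$, $\gamma$, and the margin. We compare it with
$$Z=\#\{z\in\mathbb Z^p_+ : \|z\|<1/\gamma\},\qquad \mathbb Z_+=\{0,1,2,\dots\}.$$
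Let $V_p=(\pi/4)^{p/2}/\Gamma(1+p/2)$ be the volume of the part of the unit ball in $\mathbb R^p_+$. The packing idea used below appears, for areas in the plane, in Fletcher et al. [7].

**Lemma 2.1.** *For each of the three margins,*
$$\tfrac13Z\le N\le6p^2Z\qquad\text{and}\qquad V_p\gamma^{-p}\le Z\le V_p\big(\gamma^{-1}+\sqrt p\big)^p .$$

*Proof.* The disjoint cubes $z+[0,1)^p$, with $z$ counted by $Z$, cover $\{w\ge0:\|w\|<1/\gamma\}$ and lie in $\{w\ge0:\|w\|<1/\gamma+\sqrt p\}$. This gives the bounds on $Z$.

For the upper bound on $N$, let $\lambda=1+1/(3p)$. Since $\lambda^{3p}\ge2$, the interval $[\frac12,1]$ is covered by $3p$ intervals of the form $[R,\lambda R]$. If two terms of a filter sequence have norms in the same interval, then $\delta\ge R$, and by (2.1) they differ by more than $\gamma R$ in some component. The map $v\mapsto\lfloor v/(\gamma R)\rfloor$, taken componentwise, therefore sends these terms to distinct points of
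$$Y=\{z\in\mathbb Z_+^p:\|z\|\le\lambda/\gamma\}.$$
Given $z\in Y$, replace a largest component $[z]_j$ by $\lfloor[z]_j/2\rfloor$. The resulting vector $z'$ satisfies
$$\|z'\|^2\le\Big(1-\frac3{4p}\Big)\|z\|^2\le\exp\Big(-\frac3{4p}+\frac2{3p}\Big)\gamma^{-2}<\gamma^{-2}.$$
Each $z'$ arises from at most $2p$ vectors $z$. Hence $|Y|\le2pZ$ and $N\le6p^2Z$.

We turn to the lower bound. If $1/\gamma\le2/\sqrt3$, then $p=1$, $Z=2$, and $N\ge1$ suffices. Otherwise choose $R\in[2/\sqrt3,1/\gamma)$ such that every $z$ counted by $Z$ has $\|z\|\le R$. List those with $\|z\|>R/2$ in order of nonincreasing component sum. If $z$ precedes $\tilde z$, then $[\tilde z]_j\le[z]_j-1$ for some $j$. The vectors $z/R$ have norms in $[\frac12,1]$, so that $\gamma\delta\le\gamma<1/R$. They therefore form a filter sequence.

It remains to show that the list has at least $Z/3$ members. Fix the last $p-1$ components of $z$, with norm $\alpha\le R/2$, and put $A=(R^2/4-\alpha^2)^{1/2}$ and $B=(R^2-\alpha^2)^{1/2}$. There are $\lfloor A\rfloor+1$ first components giving $\|z\|\le R/2$, and $\lfloor B\rfloor+1$ giving $\|z\|\le R$. Since $B\ge\max(1,2A)$,
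$$\lfloor B\rfloor+1\ge\max(2,\,2\lfloor A\rfloor+1)\ge\tfrac32(\lfloor A\rfloor+1).$$
Summing shows that at most $2Z/3$ points have $\|z\|\le R/2$. □

For fixed $p$, the capacity is thus of exact order $\gamma^{-p}$. Stirling's formula gives $V_p\sim(\pi p)^{-1/2}(\pi e/(2p))^{p/2}$, and $\sqrt{\pi e/2}>2$. For large $p$, it follows that $N\ge2^p$ for every admissible $\gamma$.

#### 2.1.2. Filter sequences are bounded.

The compactness argument of [10] needs bounded residuals. We show that the acceptance test itself supplies this bound. For a two-dimensional filter with a slanting envelope, Fletcher, Leyffer, and Toint [9] likewise avoid assuming bounded infeasibility.

**Lemma 2.2.** *Every filter sequence $\{v_i\}$ is bounded, and $\|v_i\|\le\|v_1\|/\gamma$ if $\delta(v,w)=\|w\|$. If $\|v_i\|\le\Theta$ for all $i$, then*
$$\sum_i\|v_i\|^2\le\tfrac43N\Theta^2\qquad\text{and}\qquad\#\{i:\|v_i\|>\epsilon\}\le N\Big(1+\log_2\frac\Theta\epsilon\Big)\quad(0<\epsilon\le\Theta). \tag{2.2}$$

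*Proof.* Let $S(v)=\{j:[v]_j>\gamma\|v\|\}$. Suppose that $w$ comes after $v$ and that $\|w\|>\|v\|/\gamma$. Then $\delta(v,w)\ge\|v\|$ for all three margins, so the index $j$ in (2.1) satisfies
$$0\le[w]_j<[v]_j-\gamma\|v\|<\|v\|<\gamma\|w\|.$$
Thus $j\in S(v)\setminus S(w)$. Consequently, the norm of any term is at most $1/\gamma$ times that of the first term with the same set $S$. There are at most $2^p$ such sets, so the sequence is bounded. If $\delta(v,w)=\|w\|$, then (2.1) gives $\gamma\|v_i\|<\|v_1\|$ directly.

By scaling, at most $N$ terms have norms in $[2^{-l-1}\Theta,2^{-l}\Theta]$ for each $l\ge0$. Summing over $l$ gives (2.2). □

### 2.2. The algorithm.

Iteration $k$ uses a model $m_k$ of $f$, a bound $\beta_k>0$ on the norm of its Hessian, a norm $\|\cdot\|_k$, and a radius $\Delta_k$. We call a step $s_k$ *inside* if $\|s_k\|_k\le\Delta_k$. The following is Algorithm 2.1 of [10], with its acceptance step rearranged.

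> **Algorithm 2.1.**
>
> **Step 0.** Choose $x_0$, $\Delta_0>0$, $0<\gamma_0\le\gamma_1<1\le\gamma_2$, $0<\eta_1<\eta_2<1$, and $\kappa_{\rm mdc}\in(0,1)$. Start with $k=0$ and an empty filter.
>
> **Step 1.** Stop if $\theta_k=0$ or $g_k=0$.
>
> **Step 2.** Find a step $s_k$, which must be inside if the previous step was rejected, such that $x_k^+=x_k+s_k$ satisfies
> $$m_k(x_k)-m_k(x_k^+)\ge\kappa_{\rm mdc}\|g_k\|\min\big(\|g_k\|/\beta_k,\Delta_k\big). \tag{2.3}$$
>
> **Step 3.** Compute $\rho_k=(f_k-f(x_k^+))/(m_k(x_k)-m_k(x_k^+))$.
>
> **Step 4.**
> (a) If $s_k$ is inside and $\rho_k\ge\eta_1$, set $x_{k+1}=x_k^+$.
> (b) Otherwise, if $\theta(x_k^+)$ is acceptable to every filter entry, set $x_{k+1}=x_k^+$ and add $\theta_{k+1}$ to the filter.
> (c) Otherwise reject the step and set $x_{k+1}=x_k$.
>
> **Step 5.** If $s_k$ is not inside, set $\Delta_{k+1}=\Delta_k$. If it is inside, choose $\Delta_{k+1}/\Delta_k$ in $[\gamma_0,\gamma_1]$ if $\rho_k<\eta_1$, in $[\gamma_1,1]$ if $\eta_1\le\rho_k<\eta_2$, and in $[1,\gamma_2]$ if $\rho_k\ge\eta_2$. Increase $k$ and return to Step 1.

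We write $\mathcal T$ and $\mathcal A$ for the sets of iterations in cases (a) and (b). In [10], strongly dominated entries are deleted from the filter. This does not change the set of acceptable vectors, so we keep all entries. The nonzero entries, in order of insertion, then form a filter sequence.

The results of section 3 remain valid if further conditions are imposed in case (b), since the proofs use (2.1) only as a necessary condition.

## 3. Global convergence and complexity.

We assume that there is a constant $L\ge1$ such that the following hold for all $k$ and all $y$ with $\|y-x_k\|\le1/L$.

**A1:** $\|\nabla f(y)-g_k\|\le L\|y-x_k\|$.

**A2:** The model $m_k$ is twice differentiable, with $m_k(x_k)=f_k$, $\nabla m_k(x_k)=g_k$, $\|\nabla^2m_k(y)\|\le L$, and $\beta_k\le L$. Moreover, $\|s\|\le L\|s\|_k$ for all $s$.

Assumption A1 follows from those of [10], namely, a twice continuously differentiable $c$ and bounded iterates. Assumption A2 collects the conditions on the models and norms that are also used there, with the curvature bound taken near the iterates. The next assumption is needed only for the test (1.4).

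**A3:** There is a $\gamma_3>1$ such that $\Delta_{k+1}\ge\min(\gamma_3\Delta_k,\Delta_0)$ whenever $s_k$ is inside and $\rho_k\ge\eta_2$.

The symbol $\kappa$ denotes positive constants that depend only on $L$, $\Delta_0$, $\gamma_0,\dots,\gamma_3$, $\eta_1$, $\eta_2$, and $\kappa_{\rm mdc}$. They do not otherwise depend on $n$, $m$, $p$, $\gamma$, or the margin.

### 3.1. Convergence.

Our first lemma needs none of A1–A3.

**Lemma 3.1.** *The sequence $\{\|\theta_k\|\}$ is bounded. If $\mathcal A$ is infinite, then $\theta_k\to0$ and $c(x_k)\to0$.*

*Proof.* By (2.3), $f$ decreases at iterations in $\mathcal T$, and it is unchanged at rejections. Hence $\|\theta_k\|$ is at most the norm of the latest filter entry, or at most $\|\theta_0\|$ if there is none. By Lemma 2.2 the entries are bounded, and they tend to zero if there are infinitely many. Finally, $\|c(x_k)\|\le\|\theta_k\|$. □

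As a consequence, A1 also holds whenever $c$ has a bounded, Lipschitz continuous Jacobian on $\mathbb R^n$, wherever the iterates go. To see this, stack the $c_{\mathcal I_j}$ into one map $F$, whose Jacobian has bound $M$ and Lipschitz constant $L_J$. Then
$$\|\nabla f(y)-g_k\|\le\big(M^2+L_J\|\theta_k\|\big)\|y-x_k\|.$$

The next two lemmas adapt standard trust-region estimates (see [4, Chapter 6] and [14]). Put
$$\kappa_1=(1-\eta_2)\kappa_{\rm mdc}/L^3,\qquad\kappa_2=\min(\Delta_0,\gamma_0\kappa_1),$$
and note that $\kappa_2\le\kappa_1\le1/L$.

**Lemma 3.2.** *Suppose that A1 and A2 hold.*

(i) *If $s_k$ is inside and $\Delta_k\le\kappa_1\min(1,\|g_k\|)$, then $\rho_k\ge\eta_2$.*

(ii) *$\Delta_{k+1}\ge\min\big(\Delta_k,\kappa_2\min(1,\|g_k\|)\big)$.*

(iii) *If $k\in\mathcal T$ and $0<\tau\le\|g_k\|$, then $f_k-f_{k+1}\ge\eta_1\kappa_{\rm mdc}\,\tau\min(\tau/L,\Delta_k)$.*

(iv) *If $\|\theta_k\|\le L^{-1/2}$, then $\|g_k\|\le\sqrt L\,\|\theta_k\|$.*

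*Proof.* In (i) we have $\|s_k\|\le L\Delta_k\le1/L$, so that
$$|f(x_k^+)-m_k(x_k^+)|\le L\|s_k\|^2\le L^3\Delta_k^2.$$
Since $\Delta_k\le\|g_k\|/\beta_k$, the model decrease is at least $\kappa_{\rm mdc}\|g_k\|\Delta_k$. Hence $|\rho_k-1|\le1-\eta_2$.

The radius decreases only if $s_k$ is inside and $\rho_k<\eta_2$, and even then $\Delta_{k+1}\ge\gamma_0\Delta_k$. So (ii) follows from (i). Part (iii) follows from (2.3) and $\rho_k\ge\eta_1$.

For (iv) we may suppose that $g_k\ne0$, so that $\theta_k\neq0$. With $t=\|\theta_k\|/\sqrt L\le1/L$, assumption A1 gives
$$0\le f(x_k-tg_k/\|g_k\|)\le f_k-t\|g_k\|+\tfrac12Lt^2=\|\theta_k\|^2-t\|g_k\|.\qquad□$$

**Lemma 3.3.** *Suppose that A1 and A2 hold and that $\|g_k\|\ge\tau$ for $k_0\le k<K$, where $\tau\in(0,1]$. Let $n_T$ and $n_A$ count the iterations of $\mathcal T$ and $\mathcal A$ in this range. Then $\Delta_k\ge\Delta_{\rm low}:=\min(\Delta_{k_0},\kappa_2\tau)$ for $k_0\le k\le K$, and*
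$$K-k_0\le\kappa\big(1+n_T+n_A+\log(\Delta_{k_0}/\Delta_{\rm low})\big).$$
*In particular, if $k_0=0$, then $\Delta_{\rm low}=\kappa_2\tau$ and $K\le\kappa(1+n_T+n_A+\log(1/\tau))$.*

*Proof.* The bound on $\Delta_k$ follows by induction from Lemma 3.2(ii). A step that is not inside cannot follow a rejection, so at most $1+n_T+n_A$ such steps are rejected. Let $n_U$ count the rejected inside steps. Each of these multiplies the radius by at most $\gamma_1$, and the radius can increase only on $\mathcal T$. Therefore
$$\Delta_{\rm low}\le\Delta_K\le\Delta_{k_0}\gamma_2^{\,n_T}\gamma_1^{\,n_U}.$$
Taking logarithms bounds $n_U$. □

No bound on the unrestricted steps is needed for a true limit, because every accepted step is inside once the filter has stopped growing.

**Lemma 3.4.** *Suppose that A1 and A2 hold and that the algorithm does not stop. Then $g_k\to0$.*

*Proof.* If $\mathcal A$ is infinite, apply Lemmas 3.1 and 3.2(iv). Otherwise consider only iterations after the last one in $\mathcal A$. There, $f_k$ is nonincreasing and hence convergent.

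Suppose that $\|g_k\|\ge\tau\in(0,1]$ for all large $k$. The radii are then bounded away from zero by Lemma 3.3, so $\mathcal T$ is finite by Lemma 3.2(iii). Lemma 3.3 now bounds the number of iterations, which is a contradiction. Thus $\liminf_k\|g_k\|=0$.

Next we argue as in [4, Theorem 6.4.6]. Suppose that $\|g_k\|>2\tau$ for infinitely many $k$, with $\tau\in(0,1]$. For such a $k$, let $\ell>k$ be the first index with $\|g_\ell\|\le\tau$. By A1, $\|x_\ell-x_k\|\ge\tau/L$. Only iterations in $\mathcal T$ move the iterate, and for these $\|s_i\|\le L\Delta_i$. Summing over $i\in\mathcal T$ with $k\le i<\ell$, we obtain $\sum\Delta_i\ge\tau/L^2$ and
$$f_k-f_\ell\ge\eta_1\kappa_{\rm mdc}\tau\sum\min(\tau/L,\Delta_i)\ge\eta_1\kappa_{\rm mdc}\tau^2/L^2 .$$
This contradicts the convergence of $f_k$. □

### 3.2. Worst-case complexity.

Let $K_1$ and $K_2$ be the first indices at which (1.3) and (1.4) hold, respectively. Each iteration evaluates $c$ once, so bounds on these indices also bound the evaluations. Fix $\Theta\ge1$ with $\|\theta_k\|\le\Theta$ for all $k$, as Lemma 3.1 allows. Let
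$$\epsilon,\epsilon_P\in(0,1],\qquad\epsilon_D\in(0,1/\Theta],\qquad\Lambda=1+\log_2(\Theta/\epsilon_P), \tag{3.1}$$
and write $\log_+t=\max(0,\log t)$.

The following lemma isolates the effect of the filter. Its first part uses the principle, familiar from [13], that summable increases of $f$ change only the constant in the bound.

**Lemma 3.5.** *Suppose that A1, A2, and (3.1) hold.*

(i) *With $E=\sum_{k\in\mathcal A}\|\theta_{k+1}\|^2$, we have $K_1\le\kappa(\Theta^2+E)\epsilon^{-2}$.*

(ii) *Suppose also that A3 holds and that (1.4) fails for $k=0,\dots,K$. Then*
$$K\le\kappa\big(n_A+\epsilon_D^{-2}(\Lambda+\omega)\big),\qquad\text{where}\quad n_A=|\mathcal A\cap[0,K)|,\quad\omega=\sum_{k\in\mathcal A,\ k<K}\log_+\frac{\|\theta_{k+1}\|}{\|\theta_k\|}.$$

*Proof.* (i) Let (1.3) fail for $k=0,\dots,K$, and use the notation of Lemma 3.3 with $k_0=0$ and $\tau=\epsilon$. Since $\Delta_k\ge\kappa_2\epsilon$, each iteration of $\mathcal T$ in this range reduces $f$ by at least $\eta_1\kappa_{\rm mdc}\kappa_2\epsilon^2$. The function $f$ is nonnegative, and its increases total at most $E/2$. Hence $n_T\le\kappa(\Theta^2+E)\epsilon^{-2}$.

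By Lemma 3.2(iv), each entry $\theta_{k+1}$ with $k<K$ has norm greater than $\epsilon/\sqrt L$. Thus $n_A\le LE\epsilon^{-2}$, and Lemma 3.3 gives the result.

(ii) After a jump in the residual, the radius may be much too small for the new gradient. We therefore track both quantities. For $k\le K$ define
$$d_k=\kappa_2\epsilon_D\|\theta_k\|,\qquad\Phi_k=\log_+(d_k/\Delta_k),\qquad\Psi_k=\log\|\theta_k\|+\Phi_k .$$
Since $\epsilon_D\|\theta_k\|\le\min(1,\|g_k\|)$, we have $d_k\le\kappa_2\min(1,\|g_k\|)\le\Delta_0$. Lemma 3.2(ii) gives $\Delta_{k+1}\ge\min(\Delta_k,d_k)$, and hence
$$\Phi_{k+1}\le\Phi_k+\log_+(\|\theta_{k+1}\|/\|\theta_k\|)\qquad(k<K).$$
The increases of $\Psi_k$ on $\mathcal A$ therefore total at most $2\omega$. Outside $\mathcal A$, neither term of $\Psi_k$ increases.

Now let $k\in\mathcal T$ with $k<K$, and put $\kappa_3=\eta_1\kappa_{\rm mdc}\kappa_2/\gamma_3$.

- If $\Delta_k\ge d_k/\gamma_3$, then Lemma 3.2(iii) with $\tau=\epsilon_D\|\theta_k\|$ gives $f_{k+1}\le(1-2\kappa_3\epsilon_D^2)f_k$. So $\log\|\theta_k\|$ decreases by at least $\kappa_3\epsilon_D^2$.
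- If $\Delta_k<d_k/\gamma_3$, then Lemma 3.2(i) and A3 give $\Delta_{k+1}\ge\gamma_3\Delta_k$. Since $d_{k+1}\le d_k$, the term $\Phi_k$ decreases by at least $\log\gamma_3$.

In both cases $\Psi_k$ decreases by at least $\min(\kappa_3,\log\gamma_3)\,\epsilon_D^2$. We have $\Psi_0=\log\|\theta_0\|\le\log\Theta$ and $\Psi_K\ge\log\epsilon_P$. It follows that $n_T\le\kappa\epsilon_D^{-2}(\Lambda+\omega)$. Lemma 3.3 with $\tau=\epsilon_D\epsilon_P$ completes the proof. □

We can now state the main result.

**Theorem 3.6.** *Suppose that A1 and A2 hold, and let any of the three margins be used.*

(i) *The residuals are bounded. Either the algorithm stops with $g_k=0$, or $\lim_{k\to\infty}\|g_k\|=0$. If infinitely many entries are added to the filter, then $\lim_{k\to\infty}\|c(x_k)\|=0$.*

(ii) *If $\Theta\ge1$ bounds the $\|\theta_k\|$ and $\epsilon\in(0,1]$, then*
$$K_1\le\kappa\,N\,\Theta^2\epsilon^{-2}.$$

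(iii) *If also A3 holds, $\epsilon_P\in(0,1]$, and $\epsilon_D\in(0,1/\Theta]$, then*
$$K_2\le\kappa\,N\,\epsilon_D^{-2}\big(1+\log_2(\Theta/\epsilon_P)\big)^2 .$$

*Proof.* Part (i) combines Lemmas 3.1 and 3.4 with the fact that $\theta_k=0$ implies $g_k=0$. Part (ii) follows from Lemma 3.5(i), because $E\le\frac43N\Theta^2$ by (2.2).

In Lemma 3.5(ii), the $n_A$ entries all have norm greater than $\epsilon_P$, so $n_A\le N\Lambda$ by (2.2). Each term of $\omega$ is at most $\Lambda$, so $\omega\le N\Lambda^2$. This gives (iii). □

The filter is initially empty and does not constrain its first entry $v_1$. Thus $\Theta$, although finite, is not known in advance in general. For the margin $\delta(v,w)=\|w\|$, Lemma 2.2 allows $\Theta=\max(1,\|\theta_0\|,\|v_1\|/\gamma)$. The implementation in [10] caps $f$ at points accepted by the filter, which fixes $\Theta$ from the start.

### 3.3. A safeguard.

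Lemma 3.5 also indicates how to improve the worst case. Choose $\xi\ge1$ and $q\in(0,1)$, and require in case (b) of Step 4 that, in addition,
$$\|\theta(x_k^+)\|\le\xi\min\big(\|\theta_k\|,\,q^{\,i_k}\|\theta_0\|\big), \tag{3.2}$$
where $i_k$ is the number of entries added before iteration $k$. The shrinking cap is in the spirit of the funnel of Gould and Toint [12].

**Theorem 3.7.** *Suppose that A1 and A2 hold and that (3.2) is imposed. Then Theorem 3.6(i) holds, and one may take $\Theta=\max(1,\xi\|\theta_0\|)$. Under (3.1),*
$$K_1\le\kappa\Theta^2\epsilon^{-2}\qquad\text{and, if A3 holds,}\qquad K_2\le\kappa\epsilon_D^{-2}\Lambda ,$$
*where $\kappa$ now also depends on $\xi$ and $q$, but still not on $p$ or $\gamma$.*

*Proof.* All the preceding results apply. The $i$th entry has norm at most $q^{i-1}\Theta$, which justifies the choice of $\Theta$ and gives $E\le\Theta^2/(1-q^2)$. In Lemma 3.5(ii), it gives $n_A\le1+\log(\Theta/\epsilon_P)/|\log q|$. Finally, (3.2) implies $\omega\le n_A\log\xi$. □

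## 4. Worst-case examples.

Throughout this section $n=2$, $m\ge3$, and the sets $\mathcal I_j$ are nonempty and disjoint, so that $\|\theta\|=\|c\|$. The trust region is Euclidean. With $J_k$ the Jacobian at $x_k$, we use
$$m_k(x_k+s)=\tfrac12\|c(x_k)+J_ks\|^2,\qquad\beta_k=2\|J_k\|^2 .$$
Unless the previous step was rejected, $s_k$ is the exact minimizer of this model. It reduces the model by at least $\|g_k\|^2/\beta_k$ and so satisfies (2.3). The radius may be updated in any way permitted by Step 5.

### 4.1. Realizing a filter sequence.

We make the iteration descend slowly from each term of a given filter sequence and then jump to the next term. Prescribing the iterates first and interpolating afterwards is the technique of Cartis, Gould, and Toint [1].

**Lemma 4.1.** *Let $\mu\in(0,\frac12]$ and $b\in(0,1)$, and let $v_1,\dots,v_M$ be a filter sequence with $b<\|v_i\|\le1$. There is a $C^\infty$ map $c:\mathbb R^2\to\mathbb R^m$ with the following properties. The map and its first two derivatives are bounded by a constant depending only on $\Delta_0$ and $\gamma_0$. Started at the origin, Algorithm 2.1 accepts every step and stops at a zero $x_K$ of $c$, where*
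$$K\ge\mu^{-2}\sum_{i=1}^M\log(\|v_i\|/b),\qquad\text{and}\qquad b<\|\theta_k\|\le1,\quad\|g_k\|>\mu\|\theta_k\|\quad(0\le k<K).$$

*Proof.* **The data.** For each $i$, choose a unit vector $u\in\mathbb R^m$ with $\|u_{\mathcal I_j}\|=[v_i]_j/\|v_i\|$ for all $j$. Choose a unit vector $z$ with $z^Tu=\mu$, and a unit vector $w$ orthogonal to both. This is possible because $m\ge3$.

*Phase $i$* has one index for each of the numbers
$$\|v_i\|(1-\mu^2)^{l/2},\qquad l=0,1,\dots,$$
that exceeds $b$. Since $|\log(1-\mu^2)|\le2\mu^2$, it has at least $\mu^{-2}\log(\|v_i\|/b)$ indices. Number the indices of phases $1,\dots,M$ consecutively as $k=0,\dots,K-1$. Let $r_k$ be the corresponding number, and let $u_k,z_k,w_k$ be the vectors of its phase.

Call $k$ *long* if it is last in its phase, and *short* otherwise. With $h=\min(1,\Delta_0)$, define
$$h_k=\begin{cases}h\sqrt{\mu r_k}&\text{if $k$ is short},\\ h/\gamma_0&\text{if $k$ is long},\end{cases}\qquad t_0=0,\qquad t_{k+1}=t_k+h_k,$$
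and
$$y_k=r_ku_k,\qquad e_k=-\frac{\mu r_k}{h_k}z_k,\qquad a_k=z_k+w_k .$$
At the right end, put $y_K=e_K=0$ and $a_K=a_{K-1}$. At the left end, add a long index $-1$ with $h_{-1}=h/\gamma_0$, $t_{-1}=-h_{-1}$, $y_{-1}=y_0$, $e_{-1}=0$, and $a_{-1}=a_0$.

For $0\le k<K$ we have $\|e_k\|\le\sqrt{\mu r_k}/h\le1/h$. We claim that
$$\|y_{k+1}-y_k\|\le2h_k^2/h^2,\qquad\|e_k\|+\|e_{k+1}\|\le2h_k/h^2\qquad(-1\le k<K). \tag{4.1}$$
For long $k$, this follows from $h_k\ge h$. For short $k$, we have $\|y_{k+1}-y_k\|\le\mu^2r_k\le h_k^2/h^2$. Since $r_{k+1}\le r_k$, both $\|e_k\|$ and $\|e_{k+1}\|$ are at most $\sqrt{\mu r_k}/h=h_k/h^2$. This proves (4.1).

**The function.** Fix a $C^\infty$ function $\varphi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Let $C$ bound $|\varphi'|$ and $|\varphi''|$. Put $\varphi_k(t)=\varphi((t-t_k)/h_k)$ and $P_k(t)=y_k+(t-t_k)e_k$. On $[t_k,t_{k+1}]$ define
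$$\psi=(1-\varphi_k)P_k+\varphi_kP_{k+1},\qquad a=(1-\varphi_k)a_k+\varphi_ka_{k+1},$$
and extend both by constants outside $[t_{-1},t_K]$. Near $t_k$ we have $\psi=P_k$ and $a=a_k$, so both functions are $C^\infty$.

On $[t_k,t_{k+1}]$, (4.1) gives $\|P_{k+1}-P_k\|\le4h_k^2/h^2$. Moreover,
$$\psi'=(1-\varphi_k)e_k+\varphi_ke_{k+1}+\varphi_k'(P_{k+1}-P_k),\qquad\psi''=\varphi_k''(P_{k+1}-P_k)+2\varphi_k'(e_{k+1}-e_k).$$
Since $h_k\le h/\gamma_0$, we obtain
$$\|\psi\|\le1+\frac1{\gamma_0},\qquad\|\psi'\|\le\frac1h+\frac{4C}{\gamma_0h},\qquad\|\psi''\|\le\frac{8C}{h^2}.$$
The function $a$ has norm at most $\sqrt2$ and varies only on long intervals. Hence $\|a'\|\le3C/h$ and $\|a''\|\le3C/h^2$. Therefore
$$c(\zeta,t)=\psi(t)+a(t)\sin\zeta$$
satisfies the required bounds.

**The iterates.** We show by induction that $x_k=(0,t_k)$, that $\Delta_k\ge h$, that no step has been rejected, and that during phase $i$ the filter contains only vectors among $v_2,\dots,v_i$. This is true for $k=0$.

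At $x_k=(0,t_k)$ with $k<K$, we have $c(x_k)=r_ku_k$ and $J_k=[\,a_k\ \ e_k\,]$. The first component of $g_k$ is $\mu r_k$ and the second is nonzero, so $\|g_k\|>\mu r_k$.

The matrix $J_k$ has rank two, and its range is spanned by $z_k$ and $w_k$. The projection of $c(x_k)$ onto this range is $\mu r_kz_k=-h_ke_k$. Hence $s_k=(0,h_k)$, and the model decrease is $\frac12\mu^2r_k^2$.

If $k$ is short, then $h_k\le h\le\Delta_k$ and $f_k-f(x_k^+)=\frac12\mu^2r_k^2$. So $\rho_k=1$, case (a) applies, the filter is unchanged, and $\Delta_{k+1}\ge\Delta_k$.

If $k$ is the long index of phase $i$, then $\theta(x_k^+)$ equals $v_{i+1}$ when $i<M$ and $0$ when $i=M$. The vector $v_{i+1}$ is acceptable to all entries by hypothesis. So is $0$, because every nonzero $v\in\mathbb R^p_+$ has a component at least $\|v\|/\sqrt p>\gamma\|v\|$. The step is therefore accepted. If it is not inside, the radius is unchanged. If it is inside, then $\Delta_k\ge h/\gamma_0$ and $\Delta_{k+1}\ge\gamma_0\Delta_k\ge h$.

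This completes the induction, and $c(x_K)=y_K=0$. □

### 4.2. Sharpness of the bounds.

The problems of Lemma 4.1 satisfy A1 and A2 with $\Theta=1$ and with $L$ depending only on $\Delta_0$ and $\gamma_0$. The constants in Theorem 3.6 are thus uniform over all these problems.

**Theorem 4.2.** *Consider the setting of this section, with any margin and any radius update permitted by Step 5.*

(i) *For every $\epsilon\in(0,\frac18]$, there is a problem as in Lemma 4.1 with*
$$K_1\ge\frac{N}{24\,\epsilon^2}.$$

(ii) *If $\gamma\le1/(2\sqrt p)$, then for every $\epsilon_D\in(0,\frac12]$ and $\epsilon_P\in(0,\frac1{64}]$ there is such a problem with*
$$K_2\ge\frac{N\log^2(1/\epsilon_P)}{17\,\epsilon_D^2}.$$

*Proof.* Let $v_1,\dots,v_N$ be a filter sequence with norms in $[\frac12,1]$.

For (i), apply Lemma 4.1 with $b=\frac14$ and $\mu=4\epsilon$. Then $\|g_k\|>\epsilon$ for all $k<K$, and $K\ge N\log2/(16\epsilon^2)$.

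For (ii), let $B=\lfloor\log(1/\epsilon_P)/(2\log8)\rfloor\ge1$. Concatenate the blocks $8^{-l}v_1,\dots,8^{-l}v_N$ for $l=0,\dots,B-1$. Each block is a filter sequence. If $w$ lies in a later block than $v$, then $\|w\|\le\|v\|/4$ and $\delta(v,w)\le\|v\|$. Were (2.1) to fail, we would have $[v]_j\le[w]_j+\gamma\|v\|$ for all $j$, and hence
$$\|v\|\le\|w\|+\gamma\sqrt p\,\|v\|\le\tfrac34\|v\|,$$
which is impossible. The concatenation is therefore a filter sequence of length $NB$. Its norms are at least $4\cdot8^{-B}>\sqrt{\epsilon_P}$.

Apply Lemma 4.1 with $b=\epsilon_P$ and $\mu=\epsilon_D$. The test (1.4) fails for all $k<K$, and
$$K\ge\frac{NB\log(1/\epsilon_P)}{2\epsilon_D^2}\ge\frac{N\log^2(1/\epsilon_P)}{8\log8\cdot\epsilon_D^2}.$$
Since $8\log8<17$, the result follows. □

For $\Theta=1$ and in the stated ranges, the bounds of Theorem 3.6 are thus sharp simultaneously in the tolerances, in $p$, and in $\gamma$.

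The monotone trust-region method corresponds to $\mathcal A=\emptyset$. By Lemma 3.5, it needs only $O(\epsilon^{-2})$ iterations on the same problems for (1.3) and, under A3, $O(\epsilon_D^{-2}\log(1/\epsilon_P))$ iterations for (1.4). The extra factors are therefore caused by the filter.

Taking $M=1$ and $\|v_1\|=1$ in Lemma 4.1 shows that the orders in Theorem 3.7 are also sharp, because $x_1,\dots,x_{K-1}$ are then all reached through case (a).

## 5. Further comments and perspectives.

The convergence theorem of [10] holds, with a true limit, without bounded iterates and without a bound on the unrestricted steps. Its quantitative form is governed by the capacity $N$, which is, up to a factor polynomial in $p$, the number of nonnegative lattice points in a ball of radius $1/\gamma$.

The examples of Theorem 4.2 satisfy $\|s_k\|\le\Delta_k/\gamma_0$ and $f_k\le4f_0$. A generous fixed cap on the steps or on $f$ therefore does not remove the factor $N$, whereas (3.2) does. These are worst-case statements about one algorithm. They do not conflict with the good performance of high-dimensional filters reported in [10], and we have not tested (3.2) numerically.

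The upper bounds use only that $\theta\ge0$ and that $f=\frac12\|\theta\|^2$ is continuously differentiable and satisfies A1. They therefore also apply to systems with inequalities, where $\theta_j$ measures constraint violation and $f$ is generally not twice differentiable.

Our lower bounds use overdetermined systems. Adding variables on which $c$ does not depend, and taking minimum-norm steps, extends them to every $n\ge2$, but with rank-deficient Jacobians. We leave open whether the same bounds are attained on square systems whose Jacobians are nonsingular at all iterates.

## References

[1] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization*, SIAM J. Optim., 23 (2013), pp. 1553–1574.

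[3] C. Cartis, Ph. R. Sampaio, and Ph. L. Toint, *Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization*, Optimization, 64 (2015), pp. 1349–1361.

[4] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[5] N. Dimou, *A branch-and-filter method for mixed-integer linear programming*, arXiv:2610.32165, 2026.

[6] M. Fatemi and N. Mahdavi-Amiri, *A filter trust-region algorithm for unconstrained optimization with strong global convergence properties*, Comput. Optim. Appl., 52 (2012), pp. 239–266.

[7] R. Fletcher, N. I. M. Gould, S. Leyffer, Ph. L. Toint, and A. Wächter, *Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming*, SIAM J. Optim., 13 (2002), pp. 635–659.

[8] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Math. Program., 91 (2002), pp. 239–269.

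[9] R. Fletcher, S. Leyffer, and Ph. L. Toint, *On the global convergence of a filter–SQP algorithm*, SIAM J. Optim., 13 (2002), pp. 44–59.

[10] N. I. M. Gould, S. Leyffer, and Ph. L. Toint, *A multidimensional filter algorithm for nonlinear equations and nonlinear least-squares*, SIAM J. Optim., 15 (2004), pp. 17–38.

[11] N. I. M. Gould, C. Sainvitu, and Ph. L. Toint, *A filter-trust-region method for unconstrained optimization*, SIAM J. Optim., 16 (2005), pp. 341–357.

[12] N. I. M. Gould and Ph. L. Toint, *Nonlinear programming without a penalty function or a filter*, Math. Program., 122 (2010), pp. 155–196.

[13] G. N. Grapiglia and E. W. Sachs, *On the worst-case evaluation complexity of non-monotone line search algorithms*, Comput. Optim. Appl., 68 (2017), pp. 555–577.

[14] S. Gratton, A. Sartenaer, and Ph. L. Toint, *Recursive trust-region methods for multiscale nonlinear optimization*, SIAM J. Optim., 19 (2008), pp. 414–444.

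[15] A. Onwunta and C. W. Royer, *Complexity analysis of regularization methods for implicitly constrained least squares*, arXiv:2309.07086, 2023.

[16] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.
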